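# Cuts on k Observations for Support Vector Machines with the Ramp Loss and the Hard Margin Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of Brooks's convex hull cuts for the support vector machine (SVM) with the ramp loss or the hard margin loss involves $d+2$ observations in $\mathbb R^d$. We ask how many observations a cut must be allowed to involve for the root bound to be accurate, and show that the answer does not depend on the size of the training set. After all valid inequalities on at most $k\ge(d+2)^2$ observations are added, the worst-case integrality gap of the error term is $k^{-\Theta(1/d)}$, with absolute constants, for both losses. Cuts of size polynomial in $d$ therefore guarantee only a $\Theta(\ln d/d)$ fraction of the optimum, and size $(1/\epsilon)^{\Theta(d)}$ is necessary and sufficient for a gap of $\epsilon\le 1/2$. For each fixed $d\ge3$, the gap is $k^{-1/(d-1)}$ up to logarithmic factors. For the hard margin loss, a similar upper bound holds for the full objective when cuts may involve the margin term.

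## 1 Introduction

Brooks [7] formulates SVM with the ramp loss and with the hard margin loss as integer programs. Their continuous relaxations give a lower bound of zero, and he strengthens them with *convex hull cuts*: when an observation lies in the convex hull of $d+1$ observations of the other class, one of the $d+2$ must incur an error. In his experiments with 500 observations, these cuts leave root gaps of 55.8%, 75.1%, and 96.2% in dimensions 2, 5, and 10.

Convex hull cuts are instances of the inequalities that come from irreducible infeasible subsystems. Amaldi et al. [3] study these and larger rank inequalities for the feasible subsystem polytope, and Pfetsch [17] develops a branch-and-cut algorithm for that problem. Santana et al. [18] generate such inequalities for the hard margin loss from random subsets of at most 50 observations. Cepeda et al. [9] convexify the margin term together with one observation at a time. This reliance on small pieces of the training set raises a question: how good is the root bound if we add *every* valid inequality on at most $k$ observations?

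Let $n$ be the number of observations and $m$ the minimum number of misclassifications. Known results give three partial answers.

- The packing argument used by Amaldi and Kann [2] shows that $k=d+2$ yields a bound of at least $m/(d+2)$.
- The theorems of Bárány and Perles [4] and Montejano and Oliveros [16] supply subsets that certify $m$ exactly, but their size grows with $m$; see also Blum et al. [5].
- Uniform convergence for random samples yields the bound $m-O(n\sqrt{d/k})$, which is vacuous when the error rate is small.

Dey et al. [11, 12] analyze sparse cuts for general integer programs, in terms of the numbers of variables and vertices or the sparsity pattern of the constraints. None of these results gives a gap that tends to zero with $k$ uniformly over training sets, and we know of no earlier result that does.

We prove such a bound, determine its joint dependence on $k$ and $d$, and find the exact exponent for fixed $d\ge 3$. Section 2 defines the cuts and shows that the two losses lead to the same question. Section 3 states the main theorems. Section 4 constructs the training sets that give the lower bounds, and Section 5 discusses what remains open. The Appendix proves the upper bounds.

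## 2 Formulations

A training set consists of observations $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, with repetitions allowed. Write $\theta=(w,b)$, $a_i=y_i(x_i,1)$, and
$$T(\theta)=\{i: a_i\cdot\theta<1\},\qquad m=\min_\theta|T(\theta)|.$$
For $u\in\mathbb R^n$ and a set $S$ of observations, let $u(S)=\sum_{i\in S}u_i$.

A set $S$ is *separable* if it is disjoint from some $T(\theta)$. By scaling, this holds exactly when some $\theta$ has $a_i\cdot\theta>0$ for all $i\in S$. A *circuit* is a minimal nonseparable set. By Helly's theorem, a circuit has at most $d+2$ elements. The number $m$ is the least size of a set meeting every circuit.

### 2.1 The Two Losses and Their Cuts

The formulations of [7] are
$$
\begin{array}{lll}
\text{[HM]} & \min & \tfrac12\|w\|^2+C\sum_i z_i\\
& \text{s.t.} & a_i\cdot\theta\ge1 \text{ if } z_i=0,\quad z_i\in\{0,1\},\\[6pt]
\text{[RAMP]} & \min & \tfrac12\|w\|^2+C\sum_i(\xi_i+2z_i)\\
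& \text{s.t.} & a_i\cdot\theta\ge1-\xi_i \text{ if } z_i=0,\quad z_i\in\{0,1\},\quad 0\le\xi_i\le2.
\end{array}
$$
If the $x_i$ are replaced by the feature vectors of a positive semidefinite kernel, everything below applies with $d$ equal to the rank of the kernel matrix.

**Definition 2.1.** A *$k$-cut* is an inequality $\alpha\cdot z\ge\beta$ such that $\alpha\ge0$ has at most $k$ nonzero entries and $\alpha(T(\theta))\ge\beta$ for all $\theta$. Let
$$L_k=\min\Big\{\sum_i z_i : z\in[0,1]^n\text{ satisfies every $k$-cut}\Big\}.$$
The *worst-case gap* is
$$G(d,k)=\sup\,(1-L_k/m),$$
where the supremum is over all nonseparable training sets in $\mathbb R^d$, of any size.

### 2.2 Equivalence of the Two Root Bounds

**Proposition 2.1.** *Relax either formulation by dropping integrality and the conditional constraints. Add every linear inequality that is valid for its feasible set and contains the $\xi$ and $z$ variables of at most $k$ observations. The resulting optimal value is $CL_k$ for [HM] and $2CL_k$ for [RAMP].*

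*Proof.* When all $z_i=1$, the vector $\theta$ is unrestricted. Valid inequalities therefore do not contain $\theta$, and $w=0$ is optimal in the relaxation.

Raising entries of $z$ to 1 preserves feasibility in [HM]. Given a valid inequality $\alpha\cdot z\ge\beta$, substitute $z_i=1$ wherever $\alpha_i<0$. The result is a $k$-cut, and together with $z\le1$ it implies the given inequality. This proves the claim for [HM].

Setting $\xi=0$ in an inequality valid for [RAMP] gives one valid for [HM]. Hence the value for [RAMP] is at most $2CL_k$. Conversely, every feasible solution of [RAMP] satisfies
$$\xi_i+2z_i\ \ge\ \min\{2,(1-a_i\cdot\theta)_+\}=\int_{-1}^1\mathbf 1\{a_i\cdot(w,b-\tau)\le0\}\,d\tau .$$
For any $\theta'$, the set $\{i:a_i\cdot\theta'\le0\}$ equals $T(\lambda\theta')$ for large $\lambda$. Each $k$-cut thus yields the valid inequality $\sum_i\alpha_i(\xi_i+2z_i)\ge2\beta$. So $(\min\{1,\xi_i/2+z_i\})_i$ will satisfy every $k$-cut once we justify the truncation at 1. To do so, let $I$ be the set of truncated indices and apply the same reasoning to the $k$-cut $\sum_{i\notin I}\alpha_iz_i\ge\beta-\alpha(I)$. The value is therefore at least $2CL_k$. □

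Since $L_n=m$, the ratio $L_k/m$ compares cuts on $k$ observations with all valid cuts. The optimal values of [HM] and [RAMP] are at least $Cm$ and $2Cm$, and exceed these by an amount bounded independently of $C$. The integrality gap as measured in [7] is therefore at least $1-L_k/m$ for every $C$, and tends to $1-L_k/m$ as $C\to\infty$. For a circuit $S$, the proof gives $\sum_{i\in S}(\xi_i+2z_i)\ge2$, which implies the convex hull cuts of [7].

**Remark 2.1.** Replace observation $i$ by $c_i$ copies, and give every copy the value $z_i$. If $z$ satisfies all $k$-cuts, then so does the new vector, because the coefficients of copies can be merged. This has two consequences. Replicating all observations equally cannot decrease the gap, so in proving upper bounds we may assume that $m$ is as large as we wish. Also, $G(d,k)$ bounds the gap for arbitrary nonnegative observation weights.

## 3 The Worst-Case Gap

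### 3.1 Bounds That Are Uniform in the Dimension

**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge3$ and $k\ge(d+2)^2$,*
$$k^{-c_2/d}\ \le\ G(d,k)\ \le\ k^{-c_1/d}.$$
*The lower bound holds for all $k\ge2$, as do the explicit bounds*
$$\tfrac1{45}\,k^{-1/(d-2)}\ \le\ G(d,k)\ \le\ 9\,k^{-1/(3d+6)}.$$

*Proof.* See Appendix A. □

For $(d+2)^2\le k\le2^d$, the guaranteed fraction $1-G(d,k)$ of the optimum is thus $\Theta(\ln k/d)$. Passing from circuits to all cuts of polynomial size improves the guarantee $1/(d+2)$ by a factor of order $\ln d$, and by no more.

### 3.2 The Exponent in Fixed Dimension

Below, $K_d$ denotes a constant that depends only on $d$.

**Theorem 3.2.** *For $d\ge4$ and $k\ge2$,*
$$\frac{k^{-1/(d-1)}}{24(d-1)}\ \le\ G(d,k)\ \le\ K_d\Big(\frac{\ln k}{k}\Big)^{1/(d-1)}.$$
*For $d=3$, the same lower bound holds, and $G(3,k)\le K_3\,k^{-1/2}\ln^2k$.*

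*Proof.* See Appendix B. □

### 3.3 Cuts That Involve the Margin Term

By Proposition 2.1, linear cuts in the original variables never account for the margin term. To include it, let a variable $\omega\ge0$ stand for $\frac12\|w\|^2$. Call $\omega+\alpha\cdot z\ge\beta$ a *margin $k$-cut* if $\alpha\ge0$ has at most $k$ nonzero entries and $\frac12\|w\|^2+\alpha(T(\theta))\ge\beta$ for all $\theta$.

**Theorem 3.3.** *Let $d\ge3$ and $k\ge2$. For any training set and any $C>0$, let $V$ be the optimal value of [HM]. Every $(\omega,z)\ge0$ that satisfies all margin $k$-cuts has*
$$\omega+C\sum_iz_i\ \ge\ \Big(1-K_d\Big(\frac{\ln k}{k}\Big)^{1/d}\Big)V .$$

*Proof.* See Appendix B. □

## 4 Training Sets That Resist Small Cuts

### 4.1 The Construction

Fix an integer $t\ge1$ and let $B=2d+4$. For a nonnegative integer vector $g$, write $|g|$ for the sum of its entries. Consider the following strict inequalities in $(\theta_0,\dots,\theta_d)$.

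- The *level* $(j,l)$ is $\theta_j<B^l\theta_0$. Take one copy for each $1\le j\le d$ and $1\le l\le t$.
- The *guard* $g$ is $\sum_{j=1}^dB^{-(g_j+1)}\theta_j>(d+1)\theta_0$. Take $t$ copies for each $g\in\mathbb Z_{\ge0}^d$ with $|g|\le t-1$.
- Take $t$ copies of $\theta_0>0$.

Each has the form $a\cdot\theta>0$ with $a\neq0$. After a generic linear change of coordinates, every $a$ has a nonzero last entry and is therefore a positive multiple of a vector $y(x,1)$. This defines a training set $Z_t$ in $\mathbb R^d$.

**Lemma 4.1.** *For each $\sigma\in\{0,\dots,t\}^d$, there is a $\theta$ such that $T(\theta)$ contains only levels $(j,l)$ with $l\le\sigma_j$ and copies of guards $g\ge\sigma$. Moreover, $m=t$.*

*Proof.* Put $\theta_0=1$ and $\theta_j=B^{\sigma_j+1}/2$. The levels with $l>\sigma_j$ hold. If $\sigma_j>g_j$ for some $j$, then term $j$ of guard $g$ is at least $B/2>d+1$, so the guard holds. Scaling $\theta$ proves the first claim. Taking $|\sigma|=t$ shows that $m\le t$.

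Suppose that $|T(\theta)|<t$. For each $j$, let $g_j+1$ be the least $l$ with $(j,l)\notin T(\theta)$. Then $|g|\le t-1$. Some copy of guard $g$ holds, as do some copy of $\theta_0>0$ and the levels $(j,g_j+1)$. Hence
$$(d+1)\theta_0<\sum_jB^{-(g_j+1)}\theta_j<d\,\theta_0,$$
which contradicts $\theta_0>0$. □

Even the weak versions of these last $d+2$ inequalities force $\theta=0$. By compactness of the unit sphere, the lemma survives small perturbations of the observations. The lower bounds below therefore also hold for distinct observations in general position.

### 4.2 Lower Bounds That Are Uniform in the Dimension

**Lemma 4.2.** *Let $\sigma$ be a random element of $\{0,\dots,t\}^d$ with $P(\sigma\le g)\le\pi$ for every guard $g$, where $k\pi<1$. Then $Z_t$ has $L_k\le E|\sigma|/(1-k\pi)$.*

*Proof.* Put $z_{(j,l)}=\min\{1,P(\sigma_j\ge l)/(1-k\pi)\}$, and $z=0$ elsewhere. Given a $k$-cut, let $A$ be the event that $\sigma\not\le g$ for every guard $g$ in its support. Then $P(A)\ge1-k\pi$, and Lemma 4.1 gives
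$$\beta\le\sum_{j,l}\alpha_{(j,l)}P(\sigma_j\ge l\mid A)\le\alpha\cdot z.\qquad\square$$

**Proposition 4.1.** *For $d\ge3$, we have $G(d,k)\ge1-8\ln(2k)/d$ and $G(d,k)\ge k^{-1/(d-2)}/45$.*

*Proof.* For the first bound, we may assume that $p=2\ln(2k)/d\le1$. Take $t=\lfloor d/2\rfloor+1$ and let the $\sigma_j$ be independent Bernoulli variables with mean $p$. Every guard has at least $d/2$ zero entries, so we can take $\pi=e^{-pd/2}=1/(2k)$. Then $L_k\le4\ln(2k)$, while $m\ge d/2$.

For the second bound, let $N=\lceil(8k)^{1/(d-2)}\rceil\le9k^{1/(d-2)}$, $s=2dN$, and $t=s+d$. Let $\sigma$ be uniform among the nonnegative integer vectors with $|\sigma|=s$. If $\sigma\le g$, then $g-\sigma$ is nonnegative with the fixed sum $|g|-s\le d-1$. Hence
$$P(\sigma\le g)\le\binom{2d-2}{d-1}\Big/\binom{s+d-1}{d-1}\le N^{-(d-1)}\le\frac1{8Nk}.$$
Lemma 4.2 gives
$$\frac{L_k}m\le\frac{2N}{2N+1}\cdot\frac{8N}{8N-1}\le1-\frac1{5N}.\qquad\square$$

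### 4.3 The Lower Bound with the Exact Exponent

Conditioning loses one unit in the denominator of the exponent. We recover it by comparing the coefficients of a cut in two coordinates.

**Proposition 4.2.** *For $d\ge3$, we have $G(d,k)\ge k^{-1/(d-1)}/(24(d-1))$.*

*Proof.* Let $N=\lfloor4k^{1/(d-1)}\rfloor$, so that $N\ge4$ and $N^{d-1}\ge8k$. Take $t=(d-1)N$. Let $\sigma_1,\dots,\sigma_{d-1}$ be independent and uniform on $\{1,\dots,N\}$, and choose $\sigma_d$ so that $|\sigma|=t$. Put
$$z_{(j,l)}=P(\sigma_j\ge l)-\tfrac16\mathbf 1\{j=1\}P(\sigma_1=l),$$
and $z=0$ elsewhere. Then $z\in[0,1]^n$ and $\sum_iz_i=t-1/6$. It suffices to show that $z$ satisfies every $k$-cut, since the gap is then at least $1/(6t)$.

Given a $k$-cut, define
$$\Phi(\sigma')=\sum_j\sum_{l\le\sigma'_j}\alpha_{(j,l)}-\beta,\qquad A=E\,\alpha_{(1,\sigma_1)},\qquad \phi(v)=E[\Phi(\sigma)\mid\sigma_2=v].$$
We have $\alpha\cdot z-\beta=E\Phi(\sigma)-A/6$. By Lemma 4.1, $\Phi\ge0$ at every nonnegative integer vector with sum $t$. The same holds for vectors with sum $t-1$, except for at most $k$ that are guards in the support of the cut.

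Fix $v\in\{2,\dots,N\}$. When $\sigma_2=v-1$, the inequality $\Phi(\sigma-e_1+e_2)\ge0$ reads $\alpha_{(1,\sigma_1)}\le\Phi(\sigma)+\alpha_{(2,v)}$. As $\sigma_1$ and $\sigma_2$ are independent,
$$A\le\phi(v-1)+\alpha_{(2,v)}.\tag{1}$$

Call $v$ *good* if $\Phi(\sigma-e_2)\ge0$ with probability at least $1/2$ given $\sigma_2=v$. On that event $\alpha_{(2,v)}\le\Phi(\sigma)$, so a good $v$ satisfies $\alpha_{(2,v)}\le2\phi(v)$.

A value that is not good accounts for more than $N^{d-2}/2$ exceptional vectors. There are thus at most $2k/N^{d-2}\le N/4$ such values, and at least $N-1-N/4\ge N/2$ good ones. Summing (1) over the good values gives
$$\frac N2A\le3\sum_{v=1}^N\phi(v)=3N\,E\Phi(\sigma).$$
Hence $A\le6E\Phi(\sigma)$, and $z$ satisfies the cut. □

## 5 Discussion

The number of observations that a cut needs is governed by the dimension, or the kernel rank, and by the desired accuracy. The size of the training set and its error rate play no part. In the worst case, the loss of strength with dimension that Brooks observed for convex hull cuts affects every family of cuts of subexponential size. This holds whatever their coefficients and however many of them are added.

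These are statements about the strength of relaxations, and we make no claim about separation time. The training sets of Section 4 have small error rates and widely varying scales, so typical data may behave much better. The lower bounds also do not cover inequalities that rely on a bound on $\|w\|$, such as those in [18].

We have not removed the logarithmic factors in Theorem 3.2 or determined the rates for $d\le2$. It also remains open whether the exponent $1/d$ in Theorem 3.3 is best possible, and whether that theorem holds for the ramp loss.

## Appendix

## A Proof of Theorem 3.1

Write $D=d+1$ and $h=d+2$. For a subset $R$ of the observations, let $m(R)$ and $L_k(R)$ be the values of $m$ and $L_k$ for the training set $R$. Let $R_p$ contain each observation independently with probability $p$.

A $k$-cut for a subset is a $k$-cut for the whole training set. An optimal $z$ in Definition 2.1 therefore has $z(R)\ge L_k(R)$ for every $R$, and taking expectations gives
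$$\frac{L_k}m\ \ge\ \frac{E\,L_k(R_p)}{s},\qquad s=pm.\tag{2}$$
By Remark 2.1, we may choose $s>0$ freely.

The first lemma shows that $m(R_p)$ is unlikely to be much smaller than $s$, however large $n$ is. It is a variant of the sampling-and-discarding bound of Campi and Garatti [8], proved by the thinning method of Clarkson and Shor [10].

**Lemma A.1.** *If $\lambda,\gamma>0$, $\lambda+\gamma\le1$, and $t\ge0$, then*
$$P(m(R_p)\le t)\le\lambda^{-t}\gamma^{-D}e^{-(1-\lambda-\gamma)s}.$$

*Proof.* For separable $S$, let $\theta(S)$ be the point of least norm with $a_i\cdot\theta\ge1$ for all $i\in S$. By the KKT conditions and Carathéodory's theorem for cones, there is $S_0\subseteq S$ with $|S_0|\le D$ such that $\theta(S')=\theta(S)$ whenever $S_0\subseteq S'\subseteq S$.

For each of the finitely many points $\theta$ of this form, put
$$\pi_\theta(p)=P\big(\theta(R_p\setminus T(\theta))=\theta\big).$$
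Retaining each element of $R_p$ with probability $\gamma$ produces $R_{\gamma p}$, and retains a given $S_0$ with probability at least $\gamma^D$. Thus $\pi_\theta(\gamma p)\ge\gamma^D\pi_\theta(p)$. The events that $R_{\gamma p}$ is separable and $\theta(R_{\gamma p})=\theta$ are disjoint, so
$$\sum_\theta\pi_\theta(\gamma p)(1-\gamma p)^{|T(\theta)|}\le1.$$

If $S$ is a largest separable subset of $R_p$ and $\theta=\theta(S)$, then $S=R_p\setminus T(\theta)$ and $m(R_p)=|R_p\cap T(\theta)|$. By independence,
$$E\lambda^{m(R_p)}\le\sum_\theta\pi_\theta(p)\big(1-p(1-\lambda)\big)^{|T(\theta)|}.$$
Now $1-p(1-\lambda)\le(1-\gamma p)e^{-p(1-\lambda-\gamma)}$ and $|T(\theta)|\ge m$. The sum is therefore at most $\gamma^{-D}e^{-(1-\lambda-\gamma)s}$, and Markov's inequality finishes the proof. □

We next use the theorem of Bollobás [6]: if $|A_i|\le a$ and $|B_i|\le b$ for $i=1,\dots,N$, and $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $N\le\binom{a+b}a$. The use of critical hypergraphs to extract certificates follows [16].

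**Lemma A.2.** $G(d,k)\le9k^{-1/(3h)}$.

*Proof.* Let $\epsilon=3k^{-1/(3h)}$. We may assume that $\epsilon<1/3$. Apply Lemma A.1 with $s=3D/\epsilon^3$, $t=(1-2\epsilon)s$, $\lambda=e^{-\epsilon}$, and $\gamma=\epsilon^2/2$. Since $1-\lambda-\gamma\ge\epsilon-\epsilon^2$,
$$P(m(R_p)\le t)\le\exp\big(D\ln(2/\epsilon^2)-\epsilon^2s\big)\le e^{-D/\epsilon}\le\epsilon.$$

Suppose that $m(R_p)>t$, and let $\tau=\lceil t\rceil$. Choose a minimal family of circuits in $R_p$ that cannot all be met by fewer than $\tau$ observations. For each member, some set of at most $\tau-1$ observations meets all the other members and misses this one. By Bollobás's theorem, the union $S$ of the family satisfies
$$|S|\le h\binom{h+\tau-1}h\le2^h\Big(\frac{e(h+s)}h\Big)^h\le\Big(\frac{8e}{\epsilon^3}\Big)^h\le k.$$
So $z(S)\ge\tau$ is a $k$-cut, and $L_k(R_p)\ge t$. By (2), $L_k/m\ge(1-\epsilon)(1-2\epsilon)\ge1-3\epsilon$. □

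Lemma A.2 is informative only when $k$ is exponential in $d$. For smaller $k$ we use cuts with two coefficient values. The argument exploits the chance that a random sample avoids a small set of errors, as Kearns and Li [14] do.

**Lemma A.3.** *Let $\ell=\lceil\ln h\rceil$ and let $j$ be an integer with $0\le j\le D$. If $m\ge7D$ and $k\ge256^jh\ell$, then $L_k\ge(j+1)/2$.*

*Proof.* One circuit suffices for $j=0$. Let $j\ge1$ and $M=64^j\ell$. Suppose that $z\ge0$ satisfies every $k$-cut and $\sum_iz_i<(j+1)/2$. The set $H=\{i:z_i>1/(2Mh)\}$ then has fewer than $(j+1)Mh$ elements.

Apply Lemma A.1 with $p=\gamma=1/2$, $t=0$, and $\lambda\to0$. It shows that $R_{1/2}$ is separable with probability at most $2^De^{-m/4}\le2^{-D-1}$. For any $U\subseteq H$ with $|U|\le j$, the sample is therefore nonseparable and disjoint from $U$ with probability at least $2^{-j-1}$.

The number of such sets $U$ is at most $((j+1)Mh)^j\le e^{5j^2\ell}$, and
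$$e^{5j^2\ell}(1-2^{-j-1})^M\le\exp\big(5j^2\ell-32^j\ell/2\big)<1.$$
Draw $M$ independent samples and choose a circuit in each nonseparable one. With positive probability, every $U$ is disjoint from one of the chosen circuits. Fix such a choice, and let $A$ be the union of the circuits, so that $|A|\le Mh$.

Every $T(\theta)$ meets every circuit. It therefore meets $A\setminus H$ or contains at least $j+1$ elements of $H$. Hence
$$z(H)+(j+1)\,z(A\setminus H)\ge j+1$$
is a cut on at most $(j+2)Mh\le k$ observations. But $z(H)<(j+1)/2$ and $z(A\setminus H)\le1/2$, so $z$ violates it. □

*Proof of Theorem 3.1.* The explicit bounds are in Proposition 4.1 and Lemma A.2.

For the upper bound, let $k\ge h^2$. If $\ln k\ge14h$, then $9\le k^{1/(6h)}$, and Lemma A.2 gives $G(d,k)\le k^{-1/(6h)}$.

If $\ln k<14h$, put $j=\lfloor(\ln k)/34\rfloor\le D$. Then $h\ell\le h^{5/3}\le k^{5/6}$ and $256^j\le k^{1/6}$, so $k\ge256^jh\ell$. Lemma A.1 with $s=28D$, $\lambda=1/2$, and $\gamma=1/4$ gives
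$$P(m(R_p)\le7D)\le2^{9D}e^{-7D}\le\tfrac12.$$
Apply Lemma A.3 to $R_p$ and use (2) to obtain
$$\frac{L_k}m\ge\frac{j+1}{112D}\ge\frac{\ln k}{3808D}.$$
Hence $G(d,k)\le k^{-1/(3808D)}$.

For the lower bound, let $k\ge2$ and use Proposition 4.1. If $\ln k\le d/32$, then $G(d,k)\ge1-16\ln k/d\ge k^{-32/d}$. Otherwise $1/45\ge e^{-4}\ge k^{-128/d}$, and so $G(d,k)\ge k^{-131/d}$. □

## B Proof of Theorems 3.2 and 3.3

We prove both upper bounds together. Define a convex function $r\ge0$, a weight vector $c$, and an integer $q$ as follows.

- For Theorem 3.2, let $r=0$, $c_i=1/m$, and $q=d$.
- For Theorem 3.3, where we may assume $V>0$, let $r(\theta)=\|w\|^2/(2V)$, $c_i=C/V$, and $q=d+1$.

For $u\in\mathbb R^n_{\ge0}$, put $f_u(\theta)=r(\theta)+u(T(\theta))$. In both cases $f_c\ge1$ everywhere. For a probability measure $\mu$ on classifiers, let $\mu_i=\mu\{\theta:i\in T(\theta)\}$.

The main lemma turns a distribution on good classifiers into one classifier that is almost as good and errs only where the distribution errs often. Each step of its induction removes a dimension at a cost of order $\eta$ in probability. The last dimension costs only a constant, which accounts for the exponent $q-1$.

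**Lemma B.1.** *Let $\mu$ be a finitely supported probability measure on an affine subspace $F$ of dimension $j\ge1$, with $f_u\le\kappa$ on its support. Suppose that $0<\eta\le1$ and $\kappa+(j-1)\eta\le1$. Then there is $\theta^*\in F$ with*
$$f_u(\theta^*)\le\kappa+(j-1)\eta\qquad\text{and}\qquad\mu_i\ge\frac{\eta^{j-1}}{4^j\,j!}\quad\text{for all }i\in T(\theta^*).$$

*Proof.* For $j=1$, take a median $\theta^*$ in the support of $\mu$. If $i\in T(\theta^*)$, then $a_i\cdot\theta<1$ on one of the two closed rays from $\theta^*$, so $\mu_i\ge1/2$.

Let $j\ge2$, and let $\tau$ be a median of $r$ under $\mu$. Consider the convex set $\{\theta\in F:r(\theta)\le\tau\}$ and the sets $\{\theta\in F:a_i\cdot\theta\ge1\}$ with $\mu_i<1/(2j)$. The complements of any $j+1$ or fewer of them have total measure less than 1. By Helly's theorem, all of these sets have a common point $o$. Every $i\in T(o)$ has $\mu_i\ge1/(2j)$, and therefore
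$$u(T(o))\le2j\sum_iu_i\mu_i\le2j.\tag{3}$$

Let $W$ be the set of support points with $r\ge\tau$, so that $\mu(W)\ge1/2$. For $\theta\in W$, convexity gives $r\le r(\theta)$ on the segment from $\theta$ to $o$. If some $\theta\in W$ has $u(T(o)\setminus T(\theta))\le\eta$, then $f_u(o)\le\kappa+\eta$, and we take $\theta^*=o$.

Otherwise, fix $\theta\in W$. For $i\in T(o)\setminus T(\theta)$, let $\theta^i$ be the point of the segment with $a_i\cdot\theta^i=1$. Order these indices by the distance of $\theta^i$ from $\theta$, breaking ties arbitrarily. Let $I(\theta)$ be the shortest initial part of this order with $u$-weight at least $\eta$. The set $T(\theta^i)$ contains only members of $T(\theta)$ and indices that precede $i$. Hence
$$f_u(\theta^i)\le\kappa+\eta\quad\text{and}\quad T(\theta^i)\subseteq T(\theta)\cup T(o)\qquad\text{for }i\in I(\theta).\tag{4}$$

Put $W_i=\{\theta\in W:i\in I(\theta)\}$. Then $\sum_{i\in T(o)}u_i\mu(W_i)\ge\eta/2$, so by (3) some $i$ has $\mu(W_i)\ge\eta/(4j)$. Let $\mu'$ be the distribution of $\theta^i$ when $\theta$ is drawn from $\mu$ conditioned on $W_i$. It is supported on $F\cap\{a_i\cdot\theta=1\}$. This subspace has dimension $j-1$, because it is nonempty and does not contain $o$.

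Apply the induction hypothesis to $\mu'$, with $\kappa+\eta$ in place of $\kappa$. The resulting $\theta^*$ satisfies the required bound on $f_u$. Let $l\in T(\theta^*)$. If $l\in T(o)$, then $\mu_l\ge1/(2j)$. If not, then (4) gives
$$\mu_l\ge\mu(W_i)\,\mu'_l\ge\frac\eta{4j}\cdot\frac{\eta^{j-2}}{4^{j-1}(j-1)!}.\qquad\square$$

We now show that a limited amount of extra weight halves the deficit of a valid inequality. The passage through linear programming duality is in the manner of Alon and Kleitman [1].

**Lemma B.2.** *There is $K\ge2$, depending only on $q$, with the following property. If $0\le u\le c$, $0<\Delta\le1$, and $f_u\ge1-\Delta$ everywhere, then there is $v$ with*
$$0\le v\le c-u,\qquad\|v\|_1\le K\Delta^{2-q},\qquad f_{u+v}\ge1-\Delta/2\ \text{ everywhere}.$$

*Proof.* We first choose a finite set $\Theta$ such that every $\theta$ has a representative $\theta'\in\Theta$ with $T(\theta')\subseteq T(\theta)$ and $r(\theta')\le r(\theta)$.

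For Theorem 3.3, take a minimizer of the convex quadratic $r$ on $\{a_i\cdot\theta\ge1,\ i\in S\}$ for each separable $S$. For Theorem 3.2, take for each separable $S$ a strict separator with $b\ne0$, and scale these separators so that $|b|$ has one common large value. In both cases, $\Theta$ lies in at most two affine subspaces of dimension $q$.

Put $\eta=\Delta/(4q)$ and $\delta=\eta^{q-1}/(6\cdot4^qq!)$, and let
$$Q=\{v:0\le v\le c-u,\ \|v\|_1\le\Delta/\delta\}.$$
Note that $\Delta/\delta=K\Delta^{2-q}$ with $K=6\cdot4^qq!\,(4q)^{q-1}$. By the minimax theorem, it suffices to find, for each probability measure $\mu$ on $\Theta$, some $v\in Q$ with $E_\mu f_{u+v}\ge1-\Delta/2$.

Let $v$ equal $c-u$ on $H=\{i:\mu_i\ge\delta\}$ and zero elsewhere. If $\|v\|_1>\Delta/\delta$, scale $v$ down to norm $\Delta/\delta$. Then $E_\mu v(T(\theta))\ge\Delta$, which is enough.

Otherwise $v\in Q$. Suppose that $E_\mu f_{u+v}<1-\Delta/2$. As $f_{u+v}\ge1-\Delta$, Markov's inequality shows that $f_{u+v}\le1-\Delta/4$ on a set of measure at least $1/3$. A part of this set of measure at least $1/6$ lies in a single subspace of dimension $q$. Condition $\mu$ on this part and apply Lemma B.1. We obtain $\theta^*$ with $T(\theta^*)\subseteq H$ and
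$$f_{u+v}(\theta^*)\le1-\Delta/4+(q-1)\eta<1.$$
But $u+v=c$ on $H$, so $f_c(\theta^*)<1$, a contradiction. □

To pass from small weight to small support, we use the following theorem of Li et al. [15], in the form given by Har-Peled and Sharir [13].

**Relative approximation theorem.** *There is an absolute constant $A$ with the following property. Let $\nu$ be a probability measure on a finite set, let $\mathcal T$ be a family of subsets of VC dimension at most $h$, and let $p,\rho,\zeta\in(0,1/2]$. Take at least*
$$\frac A{\rho^2p}\Big(h\ln\frac1p+\ln\frac1\zeta\Big)$$
*independent draws from $\nu$. With probability at least $1-\zeta$, their empirical measure $\hat\nu$ satisfies $|\hat\nu(T)-\nu(T)|\le\rho\max\{\nu(T),p\}$ for all $T\in\mathcal T$.*

The sets $T(\theta)$ are cut out by halfspaces in $\mathbb R^{d+1}$, so their VC dimension is at most $d+2$.

*Proof of Theorems 3.2 and 3.3.* The lower bound in Theorem 3.2 is Proposition 4.2.

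For the upper bounds, fix an integer $J\ge1$, and put $\epsilon=2^{-J}$ and $\Delta_l=2^{-l}$. Starting from $u=0$, apply Lemma B.2 repeatedly. This gives nonnegative vectors $v^0,\dots,v^{J-1}$ with $\sum_lv^l\le c$ and $\|v^l\|_1\le K\Delta_l^{2-q}$, such that
$$r(\theta)+\sum_{l<l'}v^l(T(\theta))\ge1-\Delta_{l'}\qquad\text{for all $\theta$ and }0\le l'\le J.\tag{5}$$
It follows that, for all $\theta$,
$$r(\theta)+\sum_{l<J}\min\{v^l(T(\theta)),\Delta_l\}\ge1-\epsilon.\tag{6}$$
Indeed, if no term is truncated, this is (5) with $l'=J$. If term $l'$ is the first to be truncated, then the left side is at least $(1-\Delta_{l'})+\Delta_{l'}$.

We sample each nonzero layer separately. For $q\ge4$, let $\epsilon_l=\epsilon\,2^{-(J-l)/4}$. For $q=3$, let $\epsilon_l=\epsilon/J$. In either case $\sum_{l<J}\epsilon_l\le6\epsilon$. Apply the relative approximation theorem with
$$\nu=v^l/\|v^l\|_1,\qquad p=\Delta_l^{q-1}/K,\qquad\rho=\epsilon_l/\Delta_l,\qquad\zeta=\epsilon/J,$$
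and put $\hat v^l=\|v^l\|_1\hat\nu$. For a zero layer, put $\hat v^l=0$. Then $E\hat v^l=v^l$, and $\hat v^l$ has $O_d(J\Delta_l^{3-q}\epsilon_l^{-2})$ nonzero entries. Since $p\|v^l\|_1\le\Delta_l$, with probability at least $1-\epsilon/J$ we have
$$\hat v^l(T(\theta))\ge\min\{v^l(T(\theta)),\Delta_l\}-\epsilon_l\qquad\text{for all }\theta.\tag{7}$$

Let $\hat v=\sum_l\hat v^l$. For $q\ge4$, the size of its support is at most
$$O_d\Big(J\epsilon^{1-q}\sum_{l<J}2^{(J-l)(7/2-q)}\Big)=O_d(J\epsilon^{1-q}).$$
For $q=3$, it is at most $O(J^4\epsilon^{-2})$. Choose the largest $J$ for which the applicable bound is at most $k$. If there is none, then $k$ is bounded in terms of $d$, and the theorems hold after enlarging $K_d$. Otherwise,
$$\epsilon=O_d\big((\ln k/k)^{1/(q-1)}\big)\ \text{ for }q\ge4,\qquad\epsilon=O\big(k^{-1/2}\ln^2k\big)\ \text{ for }q=3.\tag{8}$$

By (6) and (7), with probability at least $1-\epsilon$ we have $f_{\hat v}\ge1-7\epsilon$ everywhere. Put $r_0=0$ for Theorem 3.2 and $r_0=\omega/V$ for Theorem 3.3. On this event, $r_0+\hat v\cdot z\ge1-7\epsilon$ is a $k$-cut in the first case and a positive multiple of a margin $k$-cut in the second.

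Take any nonnegative point that satisfies all such cuts. Since $E\hat v\le c$ and $r_0+\hat v\cdot z$ is always nonnegative,
$$r_0+c\cdot z\ \ge\ E(r_0+\hat v\cdot z)\ \ge\ (1-\epsilon)(1-7\epsilon)\ \ge\ 1-8\epsilon.$$
The left side is $\sum_iz_i/m$ in the first case and $(\omega+C\sum_iz_i)/V$ in the second. Substituting (8), with $q=d$ and $q=d+1$ respectively, proves both theorems. □
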